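# Re-planning every period at least doubles the asymptotic loss of rolling schedules for capacitated lot-sizing with random demands and large set-up costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rolling schedules for the capacitated economic lot-sizing problem (CLSP). The next $T$ demands are known exactly, the $T$-period problem is solved optimally with no value placed on final stock, and the first part of the plan is implemented. Capacity and costs are stationary, the production cost is a set-up cost $K$ plus a linear term, and the holding cost is continuous and strictly increasing. Demands are i.i.d., have a bounded density and never exceed the capacity.

Let $T\to\infty$ with $T(\ln T)^{3/2}=o(K^2)$. Compared with the optimum that knows all demands, re-planning every period loses $1+o(1)$ set-up costs per $T$ periods. Freezing any fixed positive fraction of each plan loses $1/2+o(1)$, and producing full lots without looking ahead loses $o(1)$. When $T(\ln T)^{3/2}$ is of order $K^2$, we determine the asymptotic number of set-ups of both schedules and the loss of the frozen one. Re-planning every period then still loses asymptotically at least twice as much as freezing.

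**Keywords:** capacitated economic lot-sizing problem; rolling horizon; probabilistic analysis; up-right matching

## 1. Introduction

In the CLSP, the demands for one product over $T$ periods must be met at least cost, subject to a limit on each period's production. For a stationary capacity there are efficient exact algorithms, due among others to Florian and Klein (1971), van Hoesel and Wagelmans (1996), Van Vyve (2007) and Papadopoulos (2026). Piñeyro, Viera and Cancela (2013), building on Chung and Lin (1988), show that under non-speculative concave costs it suffices to use *ascending* sequences, in which the only lot below capacity comes first.

In practice these algorithms are run on a rolling horizon, where only the first lots of a plan are produced. The quality of the resulting schedule has mostly been studied by simulation, beginning with Baker (1977). Blackburn and Millen (1980) observed that heuristics can outperform exact optimization in this setting. Sridharan et al. (1987) studied the cost of freezing part of each plan, and Zhao and Lee (1993) reported benefits from less frequent re-planning. Stadtler (2000) and Fisher et al. (2001) proposed corrections for end-of-horizon effects. Analytical work includes error bounds (Lee and Denardo, 1986; Federgruen et al., 2007), worst-case bounds for on-line rules (van den Heuvel and Wagelmans, 2010), and a study of lookahead in a related batching problem (Christou et al., 2026). We know of no earlier result that gives the exact asymptotic loss of a rolling schedule for the CLSP, or proves that frequent re-planning increases it.

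Our main contribution is such a result, for stationary costs with linear unit production cost, i.i.d. demands bounded by the capacity, and large set-up costs (Theorem 1). The limits do not depend on the demand density or on the shape of the holding cost. Forecasts are exact and changing a plan is free, so the effect is due to the finite horizon alone.

The mechanism is easiest to see when $K$ is very large. A plan rounds total demand up to a whole number of lots. This leaves between zero and one lot of spare capacity, which the plan spends evenly over the horizon to reduce stock. A frozen schedule pays for the average amount, half a lot. Frequent re-planning draws a new amount in every period, and capacity left unused cannot be recovered. We prove that the schedule therefore follows the largest possible draw, a whole lot.

Section 2 gives the model and the theorem. Section 3 represents plans as monotone paths. Section 4 determines the value of an optimal path under random demands. Section 5 proves the theorem, and Section 6 concludes.

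## 2. Notation and mathematical formulation

Let $C$ be the capacity. The demands $D_1,D_2,\dots$ are independent, with a common bounded density on $[0,C]$ that need not have full support. The production cost is $f(x)=K+cx$ for $x>0$ and $f(0)=0$, with $c\ge0$. The holding cost $h$ is continuous and strictly increasing, with $h(0)=0$. These costs are non-speculative in the sense of Piñeyro et al. (2013), whose holding cost $h(y)=2y+\sqrt y$ is an example. The initial stock is $y_0=0$. After period $s$, the planner solves

$$\min\sum_{t=s+1}^{s+T}\{f(x_t)+h(y_t)\}\tag{P}$$

subject to $y_t=y_{t-1}+x_t-D_t$, $\;0\le x_t\le C$ and $y_t\ge0$.

**Definition 1.** The *rolling schedule* with interval $F\le T$ solves (P) at the *planning times* $s=0,F,2F,\dots$ and implements the first $F$ periods. Ties are broken by any measurable rule based on the data seen so far. The *full-lot rule* produces $C$ when $y_{t-1}<D_t$, and nothing otherwise.

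**Definition 2.** Let $\mathrm{OPT}_N$ be the optimal cost of periods $1,\dots,N$ when all their demands are known. Over these periods, the *loss* and the *excess set-ups* of a policy are respectively

$$\frac{T}{KN}\,\mathbb E[\text{cost}-\mathrm{OPT}_N],\qquad \frac TN\,\mathbb E\Big[\text{number of set-ups}-\frac1C\sum_{t\le N}D_t\Big].$$

We let $N\to\infty$ first. Every statement holds for both the upper and the lower limit in $N$.

The scale of the problem is set by a classical quantity. Take $T$ independent uniform points in a square and give them independent fair signs. Match as many plus points as possible to distinct minus points lying above them and to their right. Let $u=u(T)$ be the expected number of unmatched plus points. By Shor (1986), Leighton and Shor (1989), and Rhee and Talagrand (1988),

$$u(T)=\Theta\big(\sqrt T(\ln T)^{3/4}\big).\tag{1}$$

**Theorem 1.** Fix $C$, $c$, $h$ and the demand density as above. Let $T\to\infty$, and let $K$ vary so that $h(C)u(T)/(2K)\to r\in[0,\infty)$. Put $\beta=1$ if $r\le1/2$, and $\beta=(r+\frac1{4r})^2$ if $r\ge1/2$.

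1. The loss of the full-lot rule tends to $r^2$.
2. If $F/T\to\varphi\in(0,1]$, the excess set-ups of the rolling schedule tend to $\beta-\frac12$, and its loss tends to $\int_{\beta-1}^{\beta}(\sqrt b-r)^2\,db$.
3. If $F$ is fixed, the excess set-ups tend to $\beta$, and the loss lies between $(\sqrt\beta-r)^2-o(1)$ and $(\sqrt\beta+r)^2+o(1)$.

Evaluating these expressions gives the following asymptotic losses.

| Policy | $r=0$ | $0<r\le1/2$ | $r\ge1/2$ |
|---|---|---|---|
| Full lots | $0$ | $r^2$ | $r^2$ |
| Frozen, $F\sim\varphi T$ | $1/2$ | $\frac12-\frac43r+r^2$ | $1/(48r^2)$ |
| Fixed $F$ | $1$ | at least $(1-r)^2$ | at least $1/(16r^2)$ |

For $r\le1/2$, the last row exceeds twice the second by $\frac23r-r^2\ge0$. For $r\ge1/2$, it is three times the second. The full-lot rule beats re-planning every period whenever $r<1/2$. By (1), this covers horizons up to a constant multiple of $K^2/(\ln K)^{3/2}$.

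## 3. The slack paths of the CLSP

This section rewrites (P) as a problem about monotone paths. Choose units so that $C=h(C)=1$. We write $\{a\}$ for the fractional part of $a$, and $\equiv$ for congruence modulo 1.

Let $S_t$, $X_t$ and $\nu_t$ be the cumulative demand, production and number of set-ups. The *slack* $w_t=\nu_t-X_t$ is the capacity paid for but not used, and it is non-decreasing. Put

$$U_t=\{-S_t\},\qquad \bar h=\int_0^1h(y)\,dy,\qquad Z_t(a)=\bar h-h(\{U_t-a\}).$$

If all stocks are below 1, then $y_t=\{U_t-w_t\}$. Since $\nu_N=S_N+y_N+w_N$, the cost of periods $1,\dots,N$ is then

$$(K+c)(S_N+y_N)+N\bar h+Kw_N-\sum_{t\le N}Z_t(w_t).\tag{2}$$

**Proposition 1.** Suppose $y_s<1$. Every optimal plan of (P) produces only when $y_{t-1}<D_t$, and hence keeps $y_t<1$. Let $\tau$ be the first period with $S_\tau>X_s$, and suppose $\tau\le s+T$. Then the slack of the plan equals $w_s$ before $\tau$, and from $\tau$ on it maximizes

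$$\sum_{t=\tau}^{s+T}Z_t(z_t)-Kz_{s+T}\quad\text{subject to}\quad w_s\le z_\tau\le\dots\le z_{s+T},\quad z_{s+T}\equiv U_{s+T}.\tag{3}$$

*Proof.* Suppose $x_t>0$ and $y_{t-1}\ge D_t$. Set $X'_t=X_{t-1}$ and $X'_j=\min(X_j,X'_{j-1}+1)$ for $j>t$. This plan is feasible because demands are at most 1. It rejoins the old plan no later than the next idle period, if there is one, so it uses no more set-ups. Its production and stocks are no larger, and its stock at $t$ is smaller. This contradicts optimality.

If $\tau\le s+T$, an optimal plan also ends with zero stock, since otherwise its last lot could be reduced. Its slack is thus feasible in (3), and its cost is a constant minus the objective of (3). It remains to show that every feasible $z$ gives a plan that costs at most the corresponding amount.

Set $z_{\tau-1}=w_s$. For $\tau-1\le t\le s+T$ define

$$\hat\nu_t=\lceil S_t+z_t\rceil,\qquad \hat X_t=\hat\nu_t-z_t=S_t+\{U_t-z_t\},\qquad X'_t=\min_{t\le j\le s+T}\hat X_j.$$

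Then $X'$ is non-decreasing, $S_t\le X'_t\le\hat X_t$, $X'_{\tau-1}=X_s$ and $\hat\nu_{\tau-1}=\nu_s$. Whenever $X'_t>X'_{t-1}$ we have $X'_{t-1}=\hat X_{t-1}$. Hence $X'_t-X'_{t-1}\le\hat\nu_t-\hat\nu_{t-1}$ for every $t$.

Starting from $X_s$, put $X''_t=\min(X'_t,X''_{t-1}+1)$. This plan is feasible, has stocks at most $\{U_t-z_t\}$, and ends with $X''=X'=S$. Between consecutive periods $i<j$ at which $X''=X'$, all lots except the last are full. Their number is therefore $\lceil X'_j-X'_i\rceil\le\hat\nu_j-\hat\nu_i$. In total the plan uses at most $S_{s+T}+z_{s+T}-\nu_s$ set-ups, as required. ■

**Definition 3.** A *box* is a set $R=I\times[a,a']$, where $I$ is a real interval, open on the left and closed on the right. Its area is $|R|$. A *path* in $R$ is a non-decreasing sequence $z_t\in[a,a']$ indexed by the integers of $I$. Its *gain* is $\sum_tZ_t(z_t)$. A path of maximum gain is *optimal*.

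**Proposition 2.** Every box has a least and a greatest optimal path. Let $\gamma$ be optimal in $I\times[a,a']$, and let $\zeta$ be optimal in $J\times[l,l']$, where $J\subseteq I$ has first period $i$ and last period $j$.

(a) If $\gamma_t<\gamma_{t+1}$, then $\gamma_t\equiv U_t$.

(b) If $\gamma$ is greatest, $l\le\gamma_i$ and $l'\le\gamma_j$, then $\zeta\le\gamma$ on $J$.

(c) If $\gamma$ is least, $i$ is the first period of $I$, $a\le l$ and $\gamma_j\le l'$, then $\gamma\le\zeta$ on $J$.

*Proof.* Each $Z_t$ is upper semicontinuous, so the optimal paths form a non-empty compact set. Replacing two paths by their pointwise minimum and maximum preserves the sum of their gains. The optimal set is thus closed under both operations, and has a least and a greatest element.

If $\gamma_t\not\equiv U_t$, a small increase of $\gamma_t$ increases $Z_t$, which gives (a). For (b), replace $\gamma$ by $\max(\gamma,\zeta)$ and $\zeta$ by $\min(\gamma,\zeta)$ on $J$. The hypotheses keep both paths feasible, so both stay optimal. Since $\gamma$ is greatest, it has not changed. Part (c) follows in the same way with minimum and maximum interchanged. ■

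Part (a) is the path form of the ascending sequences: slack grows only immediately after the stock reaches zero. Parts (b) and (c) use the standard lattice exchange (Topkis, 1978).

## 4. The value of an optimal path

Here we show that the optimal gain of a box depends, to first order, only on its area. Coarse-graining arguments of this kind go back to Leighton and Shor (1989). Otto et al. (2025) and Cheng et al. (2026) obtain sharp asymptotics for related curve and matching problems. From this literature we use only (1).

Put $n=\ln T$, and let $\rho$ bound the demand density. In this section the walk $U_t$ on the circle is stationary. A *field* is a family

$$Z_t(a)=\sigma_t\big(\bar h-h(\{U_t-a\})\big),$$

for any $h$ and demand density satisfying our assumptions. The signs $\sigma_t$ are all $1$, all $-1$, or independent fair signs independent of the walk. We call $(U_t,\sigma_t)$ the *state*. Fix $B\ge1$. All boxes have $I\subseteq(0,3T]$ and height at most $B$. Constants may depend on the fields and on $B$.

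**Proposition 3.** For every field, with probability at least $1-T^{-10}$ for large $T$, all boxes $R$ satisfy

$$\sup_{z\text{ in }R}\ \sum_tZ_t(z_t)=u\sqrt{|R|/T}+o(u),$$

with a deterministic error bound that is uniform in $R$.

The proof needs some basic estimates and three lemmas.

The nonconstant Fourier coefficients of the demand density are square-summable, and the supremum of their moduli is below 1. So the $k$-step density $p_k$ of the walk satisfies

$$\|p_k-1\|_\infty=O(e^{-\kappa k})\quad\text{for some }\kappa>0.\tag{4}$$

The function $\tilde h(y)=\lfloor y\rfloor+h(\{y\})$ is continuous and increasing. The oscillation of $Z_t$ on $[a,a']$ is at most

$$\omega_t(a,a')=\big[\tilde h(U_t-a)-\tilde h(U_t-a')\big]+\big[\lfloor U_t-a\rfloor-\lfloor U_t-a'\rfloor\big].$$

Both brackets have mean $a'-a$, and $Z_t(a')-Z_t(a)$ is $\sigma_t$ times their difference. As $a'-a\to0$, the first bracket tends to zero uniformly and the second is an indicator. The increment therefore has variance $(1+o(1))(a'-a)$. By (4), two increments $k$ periods apart have covariance $O(e^{-\kappa k})$ times the product of their heights. Consequently

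$$\operatorname{Var}\sum_t\big(Z_t(z_t)-Z_t(z'_t)\big)=(1+o(1))\sum_t|z_t-z'_t|\quad\text{as }\max_t|z_t-z'_t|\to0.\tag{5}$$

**Lemma 1.** Let $g_t\ge0$ be uniformly bounded functions with $\sum_t\mathbb Eg_t(U_t)\le A$. Let $\Psi$ be a function of finitely many states. Suppose its values on two state sequences differ by at most the sum of $g_t(U_t)+g_t(U'_t)$ over the periods where the states differ. Then $|\Psi-\mathbb E\Psi|=O(\sqrt{Ax}+x)$ with probability at least $1-2e^{-x}$.

*Proof.* Choose $k_0$ with $p_{k_0}\ge1/2$. Two copies of the walk can be coupled, with common future signs, so that in each run of $k_0$ steps they merge with conditional probability at least $1/2$. Given the earlier runs, each copy has density at most $\rho$ at every step of a run.

Put $\alpha_t=\sum_{k\ge0}2^{-k/k_0}\,\mathbb Eg_{t+k}(U_{t+k})$. The coupling bounds the absolute value of the $t$-th Doob martingale difference of $\Psi$ by $g_t(U_t)+O(\alpha_t)$. This difference is therefore bounded, with conditional variance $O(\alpha_t)$. Since $\sum_t\alpha_t=O(A)$, Bernstein's inequality for martingales (Freedman, 1975) gives the claim. ■

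For $R=I\times[a,a']$ define

$$M(R)=\sup_{z\text{ in }R}\sum_t\big(Z_t(z_t)-Z_t(a)\big),\qquad m(R)=\mathbb EM(R)\ge0.$$

With probability at least $1-T^{-10}$, every box satisfies

$$\begin{aligned}
&\sum_{t\in I}\omega_t(a,a')=O(|R|+n),\qquad \sum_{t\in I}Z_t(a)=O(\sqrt{nT}),\\
&\Big|\sum_{t\in I}\big(Z_t(a')-Z_t(a)\big)\Big|+|M(R)-m(R)|=O\big(\sqrt{n|R|}+n\big).
\end{aligned}\tag{6}$$

To see this, apply Lemma 1 with $x=20n$ to the boxes with integer time limits and levels in $T^{-1}\mathbb Z$. Up to periodicity there are $O(T^4)$ of them. By the first estimate, rounding a level to this grid changes each random quantity by $O(n)$, and it changes $m(R)$ by $O(1)$. All the quantities are $O(T)$, so the exceptional event is negligible in expectations.

Now cut $I$ into $k$ equal intervals $I_j$. For levels $a=a_0\le\dots\le a_k=a'$, put $R_j=I_j\times[a_{j-1},a_j]$. Then

$$M(R)=\sup_{(a_j)}\Big\{Q+\sum_jM(R_j)\Big\},\qquad Q=\sum_j\sum_{t\in I_j}\big(Z_t(a_{j-1})-Z_t(a)\big).\tag{7}$$

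Here $\sum_j|R_j|=|R|/k$, and hence $\sum_j\sqrt{|R_j|}\le\sqrt{|R|}$.

If $k$ is a power of 2, merge the steps of the staircase $(a_j)$ in pairs, repeatedly. Each round changes $Q$ by sums over rectangles with disjoint time ranges and non-overlapping level ranges. So (6) gives

$$|Q|=O\big(\sqrt{n|R|}\ln(2k)+kn\big).\tag{8}$$

The first estimate in (6) also gives $\sum_jM(R_j)=O(|R|/k+kn)$. Taking $k$ of order $1+\sqrt{|R|/n}$ yields

$$m(R)=O\big(\sqrt{n|R|}\ln(2+|R|)+n\big).\tag{9}$$

The next lemma uses interpolation with a smoothed maximum, as in Chatterjee (2005) and Chernozhukov et al. (2013).

**Lemma 2.** For $1\le t\le3T$, let $\xi_t\in\mathbb R^\Pi$ be a centred function of the state at $t$, where $\Pi$ is finite. Suppose $\|\xi_t\|_\infty\le1$ and $\sum_t\mathbb E\|\xi_t\|_\infty\le A$. Let $\Gamma$ be a centred Gaussian vector with the covariance of $\Xi=\sum_t\xi_t$. For all $d\in\mathbb R^\Pi$ and $0<\theta\le1$,

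$$\mathbb E\max_\pi(\Xi_\pi+d_\pi)-\mathbb E\max_\pi(\Gamma_\pi+d_\pi)=O\big(\theta^{-1}\ln|\Pi|+\theta^2n^4A+1\big).$$

*Proof.* The function $\Phi(x)=\theta^{-1}\ln\sum_\pi e^{\theta(x_\pi+d_\pi)}$ is within $\theta^{-1}\ln|\Pi|$ of the maximum. For $j\le3$, its $j$-th derivative has norm $O(\theta^{j-1})$ as a multilinear form for the supremum norm.

Take $\Gamma$ independent of $\Xi$, put $Y=\sqrt\lambda\,\Xi+\sqrt{1-\lambda}\,\Gamma$, and let tildes denote an independent copy of the states. Gaussian integration by parts gives

$$2\frac{d}{d\lambda}\mathbb E\Phi(Y)=\lambda^{-1/2}\,\mathbb E\Phi'(Y)[\Xi]-\mathbb E\Phi''(Y)[\tilde\Xi,\tilde\Xi].$$

Let $\eta_t$ and $\eta'_t$ be the sums of $\xi_s$ over $|s-t|\le n^2$ and $|s-t|\le2n^2$. By Taylor's formula,

$$\Phi'(Y)[\xi_t]=\Phi'(Y-\sqrt\lambda\,\eta_t)[\xi_t]+\sqrt\lambda\,\Phi''(Y-\sqrt\lambda\,\eta'_t)[\xi_t,\eta_t]+O\big(\sqrt\lambda\,\theta^2n^4\|\xi_t\|_\infty\big).$$

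By (4), the states in an interval and those more than $n^2$ periods away are independent up to total variation $O(e^{-\kappa n^2})$. So the first term has mean $O(T^{-2})$. In the mean of the second term we make three successive replacements:

- $(\xi_t,\eta_t)$ by $(\tilde\xi_t,\tilde\eta_t)$, with error $O(T^{-2})$;
- the argument of $\Phi''$ by $Y$, with error $O(\sqrt\lambda\,\theta^2n^4\,\mathbb E\|\xi_t\|_\infty)$;
- $\tilde\eta_t$ by $\tilde\Xi$, with error $O(T^{-2})$.

Summing over $t$ shows that the derivative is $O(\theta^2n^4A+\lambda^{-1/2})$. Integration over $\lambda\in[0,1]$ finishes the proof. ■

**Lemma 3.** Fix two fields, with mean values $m$ and $m'$, and fix $\varepsilon>0$. There is $\delta>0$ such that, for large $T$, any boxes $R,R'$ of equal area $A$ and heights at most $\delta$ satisfy

$$m(R)\le(1+\varepsilon)m'(R')+O\big(\sqrt{nA}\,\ln n+n\big).$$

*Proof.* We prove the bound with error $q\sqrt A+\kappa_0n$, for a constant $\kappa_0$. By (9), it holds for $A\le n^{40}$ with $q=O(\sqrt n\ln n)$. Suppose it holds up to area $A_0\ge n^{40}$. We extend it to area $A_0^{10/9}$ while adding $O(\sqrt n)$ to $q$. Since $O(\ln n)$ such steps cover all boxes, this suffices.

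Let $A_0<A\le A_0^{10/9}$, and use (7) with $k=\lceil A^{1/10}\rceil$. Restrict the levels to the grid that cuts $[a,a']$ into $\lceil A\rceil$ equal parts. By the first estimate in (6), rounding the levels down and clipping the path loses $O(kn)$. Replacing each $M(R_j)$ by $m(R_j)$ changes the value by $O(\sqrt{nA}+kn)$.

The set $\Pi$ of grid staircases has $\ln|\Pi|=O(kn)$. Apply Lemma 2 to the sums $Q$, with $\theta=A^{-3/10}$. Its error is $O(n^4A^{2/5})=O(\sqrt A)$. Thus

$$m(R)=\mathbb E\max_{\pi\in\Pi}\Big\{\Gamma_\pi+\sum_jm(R_j)\Big\}+O(\sqrt{nA}),\tag{10}$$

where the boxes $R_j$ depend on $\pi$. The same holds for $m'(R')$, with a Gaussian vector $\Gamma'$.

The affine map from $R$ to $R'$ identifies their staircases and preserves areas. The lengths of the intervals $I_j$ tend to infinity. By (5), for small $\delta$ every increment of $\Gamma$ has variance at most that of the corresponding increment of $(1+\varepsilon)\Gamma'$. Under this condition, the Sudakov–Fernique inequality for vectors with equal means (see Chatterjee, 2005) gives

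$$\mathbb E\max(\Gamma+d)\le\mathbb E\max\big((1+\varepsilon)\Gamma'+d\big)\quad\text{for every }d.$$

Finally, $|R_j|\le A/k\le A_0$, so the induction hypothesis gives

$$\sum_jm(R_j)\le(1+\varepsilon)\sum_jm'(R'_j)+q\sqrt A+\kappa_0kn.$$

Since $kn=O(\sqrt A)$, inserting these two inequalities in (10) completes the step. ■

*Proof of Proposition 3.* For a given field, let $v$ be the supremum of $m(R)/\sqrt{|R|}$ over boxes of length at most $T/n$, height at most $1/n$ and area at least $n^2$. By (1), $\sqrt{nT}\ln n=o(u)$.

Apply (6)–(8) to an arbitrary box, with $k$ a power of 2 of order $n^4$. The sub-boxes of area below $n^2$ contribute $O(n^6)$ to $\sum_jm(R_j)$. At most $Bn$ sub-boxes are higher than $1/n$. The square roots of their areas sum to $O(\sqrt T\,n^{-3/2})$, so by (9) they contribute $O(\sqrt T)$. Hence

$$m(R)\le v\sqrt{|R|}+o(u).\tag{11}$$

Next fix $\eta>0$. Take a second field and a box $R'$ of length at least $\eta T$ and height at least $\eta$. Choose a box that attains $v$ to within 1, and let $A\le T/n^2$ be its area. Along the diagonal of $R'$, place $\lfloor\sqrt{|R'|/A}\rfloor\ge\eta n-1$ boxes of area $A$, each similar to $R'$. Their heights tend to zero. A fixed staircase has mean gain zero, so concatenating paths shows that $m'(R')$ is at least the sum of their mean values. Lemma 3, with $\varepsilon$ arbitrarily small, gives

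$$m'(R')\ge(1-o(1))\,v\sqrt{|R'|}-o(u).\tag{12}$$

Consider now the reference field with uniform demands, $h(y)=y$ and fair signs. Its $U_t$ are independent and uniform. In the box $(0,T]\times[0,1]$,

$$\sum_t\big(Z_t(z_t)-Z_t(0)\big)=\sum_t\sigma_t(z_t-1)+\sum_t\sigma_t\mathbf 1[U_t\ge z_t].$$

By summation by parts, the largest absolute value of the first sum on the right has mean $O(\sqrt T)$. The sets $\{t:U_t\ge z_t\}$ correspond exactly to the sets of points $(t,U_t)$ that are closed upwards and to the left. After reversing time, the deficiency form of Hall's theorem identifies the maximum of the second sum with the number of unmatched plus points. This box therefore has mean value $u+O(\sqrt T)$.

Applied to this box, (12) gives $v\le(1+o(1))u/\sqrt T$ for every field, and (11) gives $v\ge(1-o(1))u/\sqrt T$ for the reference field. Using (11) and (12) again, we obtain $m(R)=u\sqrt{|R|/T}+o(u)$ for every field. For boxes shorter than $\eta T$ or lower than $\eta$, the lower bound follows from $m\ge0$ by letting $\eta\to0$. The proposition now follows from (6). ■

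## 5. The loss of a rolling schedule

We now prove Theorem 1. In our units $u=(2r+o(1))K$. Fix $B\ge2\beta+2$ so large that

$$(2r+1)\sqrt{b+1}+\tfrac12(b+1)-b\le-2\quad\text{for all }b\ge B.$$

For a starting time $t_0$, the *good event* is that Proposition 3 holds on $(t_0,t_0+3T]$ for both $Z$ and $-Z$, and that any $\lceil n^2\rceil$ consecutive periods there have total demand above 1. The actual walk on this interval has density at most $\rho$ relative to the stationary one. So the good event fails with probability $O(T^{-10})$. Over at most $T$ periods, slack and gain are $O(T)$, so this failure is negligible in the expectations below. All error terms are uniform in $t_0$.

**Lemma 4.** On the good event, consider a box of length at least $T/2$ and height $b\le B$. A path whose gain is within $o(u)$ of the optimum stays within $o(1)$ of the diagonal.

*Proof.* Suppose the path has risen by $d$ after a fraction $\alpha$ of the time. Applying Proposition 3 to the box and to its two parts gives

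$$\sqrt{\alpha d}+\sqrt{(1-\alpha)(b-d)}\ge\sqrt b-o(1).$$

The square of the left side is $b-\big(\sqrt{(1-\alpha)d}-\sqrt{\alpha(b-d)}\big)^2$. The expression in parentheses is therefore $o(1)$, and so is $(1-\alpha)d-\alpha(b-d)=d-\alpha b$. ■

For a box of length $T-o(T)$ and height $b\le B$, Proposition 3 gives

$$\text{optimal gain}-Kb=K\big(r^2-(\sqrt b-r)^2+o(1)\big).\tag{13}$$

If $b>B$, cut a path into $\lfloor b\rfloor+1$ pieces in boxes of height 1. Its gain is at most $u\sqrt{b+1}+o(u)(b+1)$. The left side of (13) is then at most $-2K$.

**Proposition 4.** On the good event, let $s\in[t_0,t_0+T]$ be a planning time, and let $b_s$ be the total slack added by the plan computed at $s$. Then

$$b_s\equiv U_{s+T}-w_s,\qquad \beta-1-o(1)\le b_s\le\beta+o(1).$$

The planned slack is an optimal path in $(\tau-1,s+T-1]\times[w_s,w_s+b_s]$, where $\tau\le s+\lceil n^2\rceil$.

*Proof.* The congruence and the last sentence follow from Proposition 1. That proposition also shows that $b_s$ maximizes the left side of (13) over the non-negative members of its residue class. The member in $[0,1)$ gives at least $-K-o(K)$, so $b_s\le B$.

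For $\psi(b)=(\sqrt b-r)^2$ we have $\psi(b+1)-\psi(b)=1-2r(\sqrt{b+1}-\sqrt b)$. This is negative for $0\le b<\beta-1$ and positive for $b>\beta-1$. Comparing $b_s$ with $b_s\pm1$ in (13) gives the bounds. ■

### The full-lot rule and frozen schedules

*Proof of Theorem 1, part 1.* Apply Proposition 1 to periods $1,\dots,N$. Ignoring the end condition and the restriction before $\tau$ changes the optimum by at most $K+\tau$, and $\mathbb E\tau<\infty$. Cut time into blocks of $T$ periods. By (13) and the bound following it, the gain of any path minus $K$ times its rise is at most $(r^2+o(1))K$ per good block. Consecutive boxes of height $r^2$ attain this value. Hence, in the long run,

$$\frac1N\,\mathbb E\,\mathrm{OPT}_N=(K+c)\,\mathbb ED_1+\bar h-(r^2+o(1))\frac KT.\tag{14}$$

The full-lot rule has zero slack, and its expected total gain is $O(1)$ by (4). Comparing (2) with (14) gives the loss $r^2+o(1)$. ■

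*Proof of Theorem 1, part 2.* Take $t_0=s$, a planning time. By Lemma 4, the implemented part of the plan adds slack $\varphi b_s+o(1)$. By Proposition 3, the gains of this part and of the remainder are at most $\varphi u\sqrt{b_s}+o(u)$ and $(1-\varphi)u\sqrt{b_s}+o(u)$. They sum to $u\sqrt{b_s}+o(u)$, so the implemented part gains $\varphi u\sqrt{b_s}+o(u)$.

The value $w_s$ depends only on the demands up to period $s-F+T$. By (4), $U_{s+T}-w_s$ is asymptotically uniform modulo 1. By Proposition 4, $b_s$ is asymptotically uniform on $[\beta-1,\beta]$. The excess set-ups therefore tend to $\beta-\frac12$. By (2) and (14), the loss tends to the mean of $b-2r\sqrt b+r^2$ over this interval. ■

### Frequent re-planning

Fix $F$, and fix $\varepsilon\in(0,1/10)$ with $\mathbb P(D_1>3\varepsilon)>0$. Let $L$ be the largest multiple of $F$ not exceeding $T/2$. We study the *stretch* $[t_0,t_0+L]$, where $t_0$ is a planning time. From now on $w$ is the slack actually implemented.

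**Proposition 5.** On the good event, for every planning time $s_0$ and every period $t\ge s_0$ in the stretch,

$$w_t-w_{s_0}\le(\beta+\varepsilon)\frac{t-s_0}{T}+o(1).$$

*Proof.* Let $\gamma$ be the greatest optimal path in

$$(s_0,s_0+2T]\times[w_{s_0},\,w_{s_0}+2(\beta+\varepsilon)],$$

and put $\gamma_{s_0}=w_{s_0}$. By Lemma 4, $\gamma$ stays within $o(1)$ of the diagonal. Suppose $w_s\le\gamma_s$ at a planning time $s$ of the stretch. For large $T$, Proposition 4 gives

$$w_s+b_s\le\gamma_s+\beta+o(1)\le\gamma_{s+T-1}.$$

By Proposition 2(b), the planned slack stays at or below $\gamma$. Induction over the planning times gives $w_t\le\gamma_t$. ■

For the lower bound, call a planning time $s\in(t_0,t_0+L)$ *active* if $y_s<D_{s+1}$ and $b_s\ge\beta-4\varepsilon$. We first bound the time spent waiting for active times, using a condition on the demands alone.

Fix a finite set of levels such that every point of the circle is within $\varepsilon/2$ of one of them. An interval $(t,t+k)$ of the stretch is *complete* if, for each of these levels $a$, it contains a planning time $s$ with

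$$\varepsilon<\{U_s-a\}<D_{s+1}-\varepsilon,\qquad U_{s+T}-a\in[\beta-3\varepsilon,\beta-2\varepsilon]\pmod 1.\tag{15}$$

On the good event, every complete interval of length $O(n^2)$ contains an active time. Indeed, by Proposition 5, $w$ stays within $\varepsilon$ of one level $a$, modulo 1, throughout the interval. At the corresponding $s$, (15) gives $y_s=\{U_s-w_s\}<D_{s+1}$. Together with Proposition 4, it also gives $b_s\in[\beta-4\varepsilon,\beta-\varepsilon]$.

**Definition 4.** A *delay chain* is a list of incomplete intervals $(t_i,t_i+k_i)$, $i=1,\dots,j$, of the stretch, with $t_1>t_0$, $k_i\ge1$ and $t_i+k_i<t_{i+1}$. In addition, there must be numbers $a_i\equiv U_{t_i}$ with $a_1\le\dots\le a_j\le a_1+B$.

**Lemma 5.** With probability $1-O(T^{-10})$, all intervals of length $\lceil n^2\rceil$ in the stretch are complete, and every delay chain has $\sum_ik_i=O(\sqrt T)$.

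*Proof.* For $t_0<t\le t_0+L$, the law of the pairs $(U_t,U_{t+T})$ is at most $\rho^2$ times that of two independent stationary walks. We work with the latter law, noting that $D_{s+1}=\{U_s-U_{s+1}\}$ almost surely.

By (4), from any present state, (15) occurs for a given level within a bounded number of periods with probability bounded away from zero. So, given the past at $t$, the interval $(t,t+k)$ is incomplete with probability $O(e^{-\kappa_1k})$, for some $\kappa_1>0$. This proves the first claim.

The second claim uses the usual count of increasing subsequences. Taking $a_1\in[0,1)$, the vector $(a_i)$ lies in a simplex of volume $(B+1)^j/j!$. Each $U_{t_i}$ has conditional density at most $\rho$, and completeness of the $i$-th interval is decided before $t_{i+1}$. Thus a given list is a delay chain with probability at most $\kappa_2^{\,j}e^{-\kappa_1\sum k_i}/j!$. There are at most $T^j/j!$ choices of the $t_i$. Summing over the $k_i$ and $j$, a chain with $\sum k_i\ge A\sqrt T$ exists with probability at most

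$$e^{-\kappa_1A\sqrt T/2}\sum_j\frac{(\kappa_3T)^j}{(j!)^2}\le\exp\Big(-\tfrac12\kappa_1A\sqrt T+2\sqrt{\kappa_3T}\Big).$$

The constants do not depend on $A$, so a large constant $A$ suffices. ■

**Proposition 6.** On the good event and the event of Lemma 5,

$$w_{t_0+L}-w_{t_0}\ge\tfrac12(\beta-5\varepsilon)-o(1).$$

*Proof.* Put $\beta'=\beta-5\varepsilon$. Let $s_1<\dots<s_q$ be the active times. Their gaps, including those at the two ends of the stretch, are at most $\lceil n^2\rceil$. Set $a_0=w_{t_0}$. For $i=1,\dots,q$, let $\gamma^i$ be the least optimal path in

$$R_i=(s_i,t_0+2T]\times[a_{i-1},\,a_0+2\beta'].$$

Let $V_i$ be its gain, and let $a_i=\gamma^i_{s_i+1}$ be its first value. Define a path $z$ in $R_1$ that equals $a_i$ on $(s_i,s_{i+1}]$ for $i<q$, and follows $\gamma^q$ afterwards.

We first show that $z$ is nearly optimal. The part of $\gamma^i$ after $s_{i+1}$ is a path in $R_{i+1}$. Hence $V_i-V_{i+1}$ is at most the gain of $\gamma^i$ on $(s_i,s_{i+1}]$, and

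$$V_1-\operatorname{gain}(z)\le\sum_{i<q}\ \sum_{s_i<t\le s_{i+1}}\big(Z_t(\gamma^i_t)-Z_t(a_i)\big).$$

The inner sum vanishes if $\gamma^i$ is constant on this range. Otherwise, let $t_i<s_{i+1}$ be its last period at level $a_i$. The inner sum is then at most $k_i=s_{i+1}-t_i$. By the ascending property, Proposition 2(a), we have $a_i\equiv U_{t_i}$. The interval $(t_i,s_{i+1})$ contains no active time, so it is incomplete.

These intervals form a delay chain. By Lemma 5, the gain of $z$ is within $O(\sqrt T)=o(u)$ of the optimum. Applying Lemma 4 first to $z$ and then to each $\gamma^i$ gives, uniformly in $i$,

$$a_{i-1}=a_0+\beta'\frac{s_i-t_0}{T}+o(1),\qquad \gamma^i_{s_i+T-1}=a_{i-1}+\beta'+o(1).\tag{16}$$

We now prove by induction that $a_{i-1}\le w_{s_i}$. This is clear for $i=1$. Suppose it holds for $i$. Since $s_i$ is active, the plan computed there has $\tau=s_i+1$, and for large $T$ (16) gives

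$$\gamma^i_{s_i+T-1}\le w_{s_i}+\beta-4\varepsilon\le w_{s_i}+b_{s_i}.$$

By Proposition 2(c), the planned slack is at least $\gamma^i$. The first period of the plan is implemented, so $a_i\le w_{s_i+1}$. Since $w$ is non-decreasing, the induction continues. Taking $i=q$ in (16) finishes the proof. ■

*Proof of Theorem 1, part 3.* Cut time into stretches of $L$ periods. By Propositions 5 and 6, the slack added in a stretch is $\beta/2+O(\varepsilon)+o(1)$ with probability $1-O(T^{-10})$. Since $\varepsilon$ is arbitrary, the excess set-ups tend to $\beta$.

By Proposition 3 for $Z$ and $-Z$, the gain of the implemented path in a stretch has absolute value at most $\frac12u\sqrt{\beta+\varepsilon}+o(u)$. Insert these estimates in (2), compare with (14), and let $\varepsilon\to0$. Up to $o(1)$, the loss lies between $\beta-2r\sqrt\beta+r^2$ and $\beta+2r\sqrt\beta+r^2$. ■

## 6. Conclusions

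In the stationary model of Section 2, solving the CLSP exactly and more often can give a worse schedule, even with exact forecasts. When $T\to\infty$ and $T(\ln T)^{3/2}=O(K^2)$, re-planning at any fixed interval asymptotically uses half a set-up more per horizon than freezing a fixed fraction of each plan, and loses at least twice as much. When $T(\ln T)^{3/2}=o(K^2)$, the factor is exactly two, and the full-lot rule beats both schedules.

The results are asymptotic, and we give no convergence rate for short horizons. For $r>0$ we have determined the set-ups of frequent re-planning, but only bounds on its loss; we conjecture that the lower bound is exact. The proofs do not cover intervals $F$ that grow more slowly than $T$, nonlinear unit production costs, or plans that place a value on final stock.
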